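# THE POSSIBLE VALUES OF BALANCED INTEGRAL FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which sets of integers occur as the set of values of the balanced integral flows of a network, when each arc is restricted only by a fixed proportion of the total flow value. Such a value set is closed under addition, and we study the cofinite ones, which are numerical semigroups. We characterize them by integer programs, and prove that the number of value sets whose largest missing value is $F$ is $(1+o(1))2^{\lfloor (F-1)/2\rfloor}$. If proportional lower bounds are also allowed, the possible sets are characterized by the integrality of ratios of factorials. They then include almost all numerical semigroups, counted by $F$, but not all: flows of values 22, 31 and 38 force a flow of value 209. The same method characterizes the numerical semigroups representable by Seifert rational homology spheres, and gives one that is not representable.

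## 1. Introduction

In the model of a reliable communication network due to M. Minoux [10], no line may carry more than a prescribed share of the total traffic. A flow with this property is called balanced. W. Cui [4] gave a network simplex method for maximizing its value, and solved the integral problem in polynomial time when the share, called the balancing rate, is the same on all arcs. U. Zimmermann [13] later showed that the general integral problem is NP-hard.

These papers look for the largest value. A balanced integral flow, however, cannot in general be scaled down, so a network that can route $z$ calls may be unable to route $z-1$. We ask which sets of values are possible. When the balancing rates are the only restriction, the values are closed under addition. Is this the only law they obey? The question does not seem to have been considered.

Special sets of this kind have been studied for other reasons. A *numerical semigroup* is a cofinite set of nonnegative integers that contains 0 and is closed under addition. A constant rate gives the proportionally modular semigroups of J. C. Rosales et al. [11], whose intersections are treated in [6]. T. László and A. Némethi [9] studied a wider class, the *representable* semigroups, which come from Seifert rational homology spheres and weighted homogeneous surface singularities. Zs. Baja and László [2] identified these with the quotients of flat semigroups and asked how large the class is. Recently Baja, László and Zs. Nagy [3] proved that it contains all finite intersections of proportionally modular semigroups. To our knowledge, no non-representable semigroup has been exhibited.

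For a numerical semigroup, let $m$ be its least positive element and $F$ its largest missing integer. In Section 2 we characterize the semigroups that are value sets by one integer program for each missing integer. Every semigroup with $F<2m$ passes this test. Our main theorem, proved in Sections 4 and 5, is that almost no other does: the number of value sets with a given $F$ is $(1+o(1))2^{\lfloor (F-1)/2\rfloor}$. Thus a positive proportion of all numerical semigroups are value sets, and a positive proportion are not. The proof uses compactness and gives no rate of convergence.

In Section 3 we show that the linear relaxations of the same programs describe networks with lower as well as upper balancing rates. By duality and a theorem of E. Landau [8], the only obstructions are then integral ratios of factorials. Almost all semigroups, counted by $F$, avoid them (Section 5), but the semigroup generated by 22, 31 and 38 does not. We also obtain a criterion for representability that can be tested in time polynomial in $F$, and the same example is not representable.

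The Fourier and Möbius analysis of sums of sawtooth functions used in Section 4 goes back to H. Davenport [5]. K. Soundararajan [12] has applied such sums to factorial ratios.

## 2. The Value Set of a Network

Let $Z_+$ denote the set of nonnegative integers. A network $N=(G,\alpha,s,t)$ consists of a directed graph $G$, a nonnegative real rate $\alpha(e)$ for each arc $e$, a source $s$ and a sink $t$. A *balanced integral flow* of value $z\in Z_+$ is an integral $s$-$t$ flow $\varphi$ of value $z$ such that

$$0\le \varphi(e)\le \alpha(e)z\quad\text{for every arc } e. \tag{2.1}$$

The *value set* $\mathrm{Val}(N)$ is the set of all such $z$. By the max-flow min-cut theorem [7], $z\in \mathrm{Val}(N)$ if and only if

$$\sum_{e\in\Delta^+(U)}\lfloor\alpha(e)z\rfloor\ge z\quad\text{for every } s\text{-}t \text{ cut } U, \tag{2.2}$$

where $\Delta^+(U)$ is the set of arcs leaving $U$. Hence $\mathrm{Val}(N)$ is closed under addition. It is a numerical semigroup whenever every cut has total rate greater than 1.

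A *bundle* is a network of parallel arcs from $s$ to $t$. Joining networks in series intersects their value sets. For an integer $g\ge1$, let $B_g$ be the bundle of $2g+2$ arcs of rate $1/(g+1)$. It can carry nothing when $z\le g$, and it can carry the whole flow when $z>g$.

The model of [4] also has capacities and additive terms $\beta(e)$ in (2.1). Either one makes our question trivial. Indeed, add to $B_g$ an arc of rate 1 and capacity $g-1$, or an arc of rate 0 with $\beta=g-1$. The result has every value except $g$, so every cofinite set containing 0 would occur. We therefore keep to (2.1).

Let $S\ne Z_+$ be a numerical semigroup. The elements of $Z_+-S$ are its *gaps*, the largest gap $F$ is its *Frobenius number*, and its least positive element $m$ is its *multiplicity*. Given a gap $g$, put

$$b_u(a)=\lceil ua/g\rceil-1,\qquad \theta_u=u/g-1/g^2$$

for integers $u$ and $a\ge1$. Then

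$$\lfloor\theta a\rfloor\le b_u(a)\ \text{ if } \theta<u/g,\qquad \lfloor\theta_ua\rfloor=b_u(a)\ \text{ if } a\le g. \tag{2.3}$$

Consider the following system in the variables $w_2,\dots,w_g\ge0$:

$$I(S,g):\qquad \sum_u b_u(a)w_u\ge a\quad(a\in S,\ 0<a<g),\qquad \sum_u (u-1)w_u<g.$$

**Theorem 2.1.** $S$ is a value set if and only if $I(S,g)$ has an integral solution for every gap $g$.

Proof: Let $S=\mathrm{Val}(N)$, and take a cut that violates (2.2) at $z=g$. Let $w_u$ be the number of its arcs with $\lfloor\alpha(e)g\rfloor=u-1$. The arcs with $\lfloor\alpha(e)g\rfloor=0$ contribute nothing to (2.2) for $z\le g$. By (2.2) and (2.3), $w$ solves $I(S,g)$.

Conversely, given an integral solution, add to $B_g$ exactly $w_u$ arcs of rate $\theta_u$ for each $u$. By (2.3), the value set of this bundle contains $S$ but not $g$. Join these bundles in series over all gaps. □

If $g<2m$, then $b_2(a)=1$ for all $a\in S$ with $0<a<g$. So $w_2=g-1$, with the other variables zero, solves $I(S,g)$. The semigroups with $F<2m$ are the sets $\{0\}\cup X\cup\{F+1,F+2,\dots\}$, where $X$ is any set of integers in $(F/2,F)$. Hence we have:

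**Corollary 2.2.** Every numerical semigroup with $F<2m$ is a value set. For each $F$ there are $2^{\lfloor (F-1)/2\rfloor}$ of them. □

## 3. Forced Values and Factorial Ratios

### 3.1 Lower balancing rates

Let $g_1,\dots,g_q$ and $a_1,\dots,a_k$ be nonempty lists of positive integers with equal sums. We call $(g_1,\dots,g_q\mid a_1,\dots,a_k)$ an *integral ratio* if

$$\frac{(g_1n)!\cdots(g_qn)!}{(a_1n)!\cdots(a_kn)!}$$

is an integer for every $n\ge1$. Landau's theorem [8] states that this holds if and only if

$$\sum_j\lfloor\theta g_j\rfloor\ge\sum_i\lfloor\theta a_i\rfloor\quad\text{for every real }\theta. \tag{3.1}$$

For a finite list of reals $\xi_h$, consider the inequality

$$\sum_h\lfloor\xi_hz\rfloor\ge0. \tag{3.2}$$

Summing (3.1) over $\theta=\xi_h$ gives the following.

**Lemma 3.1.** If all the $a_i$ of an integral ratio satisfy (3.2), then so does at least one $g_j$. □

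Write $\{x\}^+=x+1-\lceil x\rceil\in(0,1]$. We shall use weights $y_a\ge0$, indexed by $a\in S$ with $0<a<g$, such that

$$\sum_a y_aa=g,\qquad \sum_a y_a\{ua/g\}^+\ge1\quad\text{for every integer }u. \tag{3.3}$$

**Lemma 3.2.** If $I(S,g)$ has no real solution, then (3.3) has a rational solution. If $y$ solves (3.3) and $qy$ is integral for a positive integer $q$, then $q$ copies of $g$ over $qy_a$ copies of each $a$ form an integral ratio.

Proof: Minimize $\sum(u-1)w_u$ subject to the other constraints of $I(S,g)$. This linear program is feasible, since $b_g(a)=a-1>0$. If its optimum is at least $g$, duality gives a rational $y\ge0$ with $\sum y_aa\ge g$ and

$$\sum_a y_ab_u(a)\le u-1\qquad(2\le u\le g). \tag{3.4}$$

Scale $y$ down so that $\sum y_aa=g$. Inequality (3.4) is trivial for $u=1$, and extends to all integers $u$ because $b_{u+g}(a)=b_u(a)+a$. Since $b_u(a)=ua/g-\{ua/g\}^+$, it is equivalent to the inequality in (3.3).

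For the second assertion, given $\theta$, put $u=\lfloor\theta g\rfloor+1$. Then (2.3) and (3.4) give $\sum y_a\lfloor\theta a\rfloor\le\lfloor\theta g\rfloor$, which is (3.1). □

In a *two-sided network*, (2.1) is replaced by $\alpha^-(e)z\le\varphi(e)\le\alpha(e)z$, where $0\le\alpha^-\le\alpha$.

**Theorem 3.3.** For a numerical semigroup $S\neq Z_+$ the following are equivalent.

(i) $S$ is the value set of a two-sided network.

(ii) $S=\{z\in Z_+\mid dz\in\mathrm{Val}(N)\}$ for some network $N$ and some integer $d\ge1$.

(iii) If $(g,\dots,g\mid a_1,\dots,a_k)$ is an integral ratio and all $a_i\in S$, then $g\in S$.

(iv) $I(S,g)$ has a real solution for every gap $g$.

Proof: In case (ii), $S$ is the solution set of finitely many inequalities of the form (3.2), by (2.2). The same holds in case (i). To see this, add an arc $(t,s)$ with both rates 1, and apply Hoffman's circulation theorem [7] to the integral bounds $\lceil\alpha^-(e)z\rceil=-\lfloor-\alpha^-(e)z\rfloor$ and $\lfloor\alpha(e)z\rfloor$. By Lemma 3.1, each of (i) and (ii) implies (iii). By Lemma 3.2, (iii) implies (iv).

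Assume (iv), and choose rational solutions for all gaps with a common denominator $d$. For each gap $g$, form a bundle from $d$ copies of $B_g$ and $dw_u$ arcs of rate $\theta_u$ for each $u$. This bundle satisfies $\sum_e\lfloor\alpha(e)z\rfloor\ge dz$ for all $z\in S$, but not for $z=g$. Join the bundles in series. Dividing all rates by $d$ gives (ii). Keeping the rates, and adding to each bundle a backward arc with both rates $d-1$, gives (i). □

With a single copy of $g$, condition (iii) is closure under addition, by the integrality of multinomial coefficients. The next result shows that (iii) says more.

**Theorem 3.4.** Every network, two-sided or not, that has balanced integral flows of values 22, 31 and 38 has one of value 209. The number 209 is not in the semigroup generated by 22, 31 and 38.

Proof: We verify (3.3) for $g=209$ and $(y_{38},y_{22},y_{31})=(5,10,7)/3$. We have

$$209=-38+7\cdot22+3\cdot31=2\cdot38-22+5\cdot31=4\cdot38+4\cdot22-31,$$

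and the average of these three expressions is the equation in (3.3). Fix $u$, and let $t_1,t_2,t_3>0$ be the values of $\{ua/209\}^+$ for $a=38,22,31$. Then

$$n_1=-t_1+7t_2+3t_3,\qquad n_2=2t_1-t_2+5t_3,\qquad n_3=4t_1+4t_2-t_3$$

are integers, and we must show that $n_1+n_2+n_3\ge3$. The sum of any two $n_i$ has positive coefficients, so it is at least 1. If the total is at most 2, then $(n_1,n_2,n_3)$ is therefore $(0,1,1)$, $(1,0,1)$ or $(1,1,0)$. These are excluded, in order, by

$$2n_1+n_3-n_2=19t_2,\qquad 3n_2+n_1-n_3=t_1+19t_3,\qquad 2n_3+n_2-n_1=11t_1.$$

By Lemma 3.2, the ratio $(209n)!^3/\bigl((38n)!^5(22n)!^{10}(31n)!^7\bigr)$ is always an integer. Every value set is defined by inequalities (3.2), so Lemma 3.1 gives the first assertion.

A representation of 209 would use 31 once, three times or five times. Then one of 89, 58, 27 would be a nonnegative integral combination of 11 and 19, and none is. □

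### 3.2 Representable semigroups

A numerical semigroup is *representable* [2], [9] if it has the form

$$\Bigl\{z\in Z_+\ \Big|\ bz\ge\sum_h\lceil r_hz\rceil\Bigr\}, \tag{3.5}$$

where $b$ is an integer, the $r_h\in(0,1)$ are rational, and $\sum r_h<b$. These numbers are the Seifert invariants. Here a single inequality has to exclude all the gaps.

**Theorem 3.5.** A numerical semigroup $S\ne Z_+$ is representable if and only if there is no integral ratio in which all $g_j$ are gaps and all $a_i$ belong to $S$. This can be decided in time polynomial in $F$. The semigroup generated by 22, 31 and 38 is not representable.

Proof: The inequality in (3.5) has the form (3.2). So Lemma 3.1 proves necessity, and with the ratio found in Theorem 3.4 it proves the last assertion.

Put $L=2F+1$. The elements of $S$ up to $L$ generate $S$. Let $r$ range over the fractions in $(0,1)$ with denominator at most $L$. Consider the following system in a free variable $b$ and variables $w_r\ge0$:

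$$ba-\sum_r w_r\lceil ra\rceil\ge0\quad(a\in S,\ 0<a\le L),\qquad \sum_r w_r\lceil rg\rceil-bg\ge1\quad(g\text{ a gap}).$$

Suppose it is feasible. Scale a rational solution to an integral one, and list each $r$ exactly $w_r$ times. The set (3.5) is closed under addition, contains the generators of $S$, and contains no gap. Hence it equals $S$. The list is nonempty, and taking $z\in S$ with some $r_hz$ nonintegral shows that $\sum r_h<b$.

Suppose it is infeasible. Farkas' lemma gives nonnegative integers $y_a$ and $y'_g$, with $y'\ne0$, such that $\sum y_aa=\sum y'_gg$ and

$$\sum_a y_a\lfloor\theta a\rfloor\le\sum_g y'_g\lfloor\theta g\rfloor$$

for all $\theta=-r$. The difference of the two sides has period 1 and vanishes at the integers. It is also constant on each interval $[\theta,\theta')$ between consecutive fractions with denominator at most $L$. So the inequality holds for all real $\theta$, and we have an integral ratio of the forbidden kind.

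Thus representability is equivalent to the feasibility of a linear system of size polynomial in $F$. □

## 4. Sums of Staircase Functions

To count value sets we shall examine $I(S,F)$ near $a=F/2$ and let $F$ tend to infinity. This section treats the limiting objects.

A *staircase* of rate $\omega\ge0$ is one of the following functions of $x>0$:

- *odd type*: $\lfloor\omega x+\frac12\rfloor$ or $\lceil\omega x-\frac12\rceil$;
- *even type*: $\lfloor\omega x\rfloor+\frac12$ or, if $\omega>0$, $\lceil\omega x\rceil-\frac12$.

A *staircase sum* $\Phi$ is a sum of finitely many staircases of even type and countably many of odd type, with total rate at most 1. The sum is finite on bounded intervals, and $\Phi$ is nonnegative and nondecreasing.

Let $\Gamma$ be either $\{1,2,\dots\}$ or $\{\frac12,\frac32,\dots\}$. For $D\subseteq\Gamma$, let $\gamma(x)$ be the distance from $x$ to the largest element of $D\cup\{0\}$ not exceeding $x$. Write

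$$M_\sigma[h]=\sigma\int_0^\infty e^{-\sigma x}h(x)\,dx.$$

We call $D$ *typical* if it contains arbitrarily long runs of consecutive elements of $\Gamma$, and $M_\sigma[\gamma^2]$ is bounded for $0<\sigma\le1$.

If each element of $\Gamma$ is put into $D$ independently with probability $1/2$, then $D$ is almost surely typical. The condition on runs is clear. Also, $\int_0^L\gamma^2$ is at most the sum of the cubes of the first $\lceil L\rceil+2$ spacings of $D\cup\{0\}$. By the strong law of large numbers this is $O(L+1)$, which gives the second condition.

**Lemma 4.1.** Let $D$ be typical and let $\Phi$ be a staircase sum. If $\Phi(\delta)\ge\delta+\frac12$ for all $\delta\in D$, then the same holds for all $\delta\in\Gamma$.

Proof: We show that $\Phi$ is built from finitely many recurrent pieces. Let $\Omega$ be the multiset of positive rates of the staircases of odd type, and let $p(\omega)$ be the multiplicity of $\omega$ in $\Omega$. Let $R(x)$ be the sum of these staircases minus $x\sum_\Omega\omega$. The constants below may depend on $\Phi$ and $D$.

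*Step 1: the total rate is 1, and each dyadic range contains boundedly many rates.* Let $\rho\le1$ be the total rate. Monotonicity gives $\Phi(x)\ge x-\gamma(x)$. Each staircase of even type is within $\frac12$ of its linear part. Hence

$$R(x)\ge(1-\rho)x-\gamma(x)-C_1. \tag{4.1}$$

A staircase of odd type has unit steps at $\frac1{2\omega},\frac3{2\omega},\dots$. Therefore, for $\mathrm{Re}\,\zeta>0$,

$$\int_0^\infty e^{-\zeta x}R(x)\,dx=\sum_{\omega\in\Omega}\left(\frac1{2\zeta\sinh(\zeta/2\omega)}-\frac{\omega}{\zeta^2}\right). \tag{4.2}$$

In particular,

$$M_\sigma[R]=-\sum_{\omega\in\Omega}\left(\frac\omega\sigma-\frac1{2\sinh(\sigma/2\omega)}\right)\le0. \tag{4.3}$$

By (4.1) and typicality, $M_\sigma[R]\ge(1-\rho)/\sigma-O(1)$. So $\rho=1$, and the sum in (4.3) is bounded for $\sigma\le 1$. Its terms are positive, and those with $\sigma/2\le\omega\le\sigma$ exceed an absolute positive constant. Thus $\Omega$ has at most $C_2$ members in each interval $[\sigma/2,\sigma]$.

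*Step 2: the Fourier coefficients of $R$ tend to zero at low frequencies.* For $\lambda>0$ put

$$c(\lambda)=\sum_{k\ge1}\frac{(-1)^k}{k}\,p(\lambda/k).$$

The series converges absolutely, since $\sum_\Omega\omega\le1$. Take $\zeta=\sigma-2\pi i\lambda$ in (4.2), multiply by $\sigma$, and let $\sigma\to0$. The terms $\sigma\omega/\zeta^2$ contribute 0 in the limit. Since $|\sinh(x+iy)|\ge x$ for $x>0$, the remaining term for $\omega$ has modulus at most $\omega/(2\pi\lambda)$. It tends to $i(-1)^k/(2\pi k)$ if $\lambda=k\omega$ for an integer $k$, and to 0 otherwise. Dominated convergence gives

$$M_\sigma[R\sin2\pi\lambda x]\to\frac{c(\lambda)}{2\pi},\qquad M_\sigma[R\cos2\pi\lambda x]\to0. \tag{4.4}$$

We claim that $c(\lambda)\to0$ as $\lambda\to0$. Otherwise there are $c_0>0$ and frequencies $\lambda_1,\lambda_2,\dots$ with $\lambda_{h+1}\le\lambda_h/4$ and $|c(\lambda_h)|\ge c_0$. Put

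$$P(x)=J^{-1/2}\sum_{h=1}^J\operatorname{sgn}c(\lambda_h)\,\sin2\pi\lambda_hx,\qquad W=(1-P)^2.$$

The function $P^2-\frac12$ is a combination of cosines of nonzero frequency. By (4.3) and (4.4),

$$\limsup_{\sigma\to0}M_\sigma[RW]\le-c_0\sqrt J/\pi. \tag{4.5}$$

Four of the numbers $\pm\lambda_h$ can sum to zero only by cancelling in pairs. So the mean value of $P^4$ is at most 3, and that of $W^2$ is at most 32. Since $W\ge0$, (4.1) and the Cauchy–Schwarz inequality give

$$M_\sigma[RW]\ge-M_\sigma[(\gamma+C_1)^2]^{1/2}\,M_\sigma[W^2]^{1/2}.$$

As $\sigma\to0$, the right side is bounded below independently of $J$. This contradicts (4.5) for large $J$, and proves the claim.

*Step 3: the small rates form halving chains.* Put $\nu(\omega)=p(\omega/2)-p(\omega)$, so that $c(\lambda)=\sum_k\nu(\lambda/k)/k$. With $\mu$ the Möbius function,

$$\sum_{k\le K}\frac{\mu(k)}k\,c(\omega/k)=\sum_{l\ge1}\frac{\nu(\omega/l)}l\sum_{k\mid l,\ k\le K}\mu(k).$$

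The inner sum is 1 for $l=1$ and 0 for $1<l\le K$. For $l>K$ its modulus is at most $2\sqrt l$. By Step 1, the sum of $|\nu(\omega/l)|$ over $T<l\le2T$ is at most $2C_2$. Hence the right side is $\nu(\omega)+O(K^{-1/2})$, uniformly for $\omega\le1$.

Fix $K$ so that this error is less than $\frac12$. By Step 2 the left side tends to 0 with $\omega$. As $\nu$ is integer-valued, $p(\omega/2)=p(\omega)$ for all sufficiently small $\omega$. Thus, apart from finitely many members, $\Omega$ is a finite union of *chains* $\theta/2,\theta/4,\theta/8,\dots$.

Such a chain has total rate $\theta$. Its $h$-th member steps where $\theta x$ is an odd multiple of $2^{h-1}$. The sum of its staircases therefore has exactly one unit step at each positive integral value of $\theta x$. Whether this step is counted at the point itself depends only on the largest power of 2 dividing that integer.

*Step 4: recurrence.* We have written $\Phi$ as a finite sum of pieces $\psi$, each a staircase or a chain, whose rates $\theta$ add up to 1. Fix $\delta\in\Gamma$.

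There is a positive integer $Q$ such that, for all positive multiples $\tau$ of $Q$, every piece of rational rate satisfies

$$\psi(\delta+\tau)=\psi(\delta)+\theta\tau.$$

It suffices to make $\theta Q$ an integer, and to make it divisible by $2\theta\delta$ if the piece is a chain and $\theta\delta$ is an integer.

A piece of irrational rate has no step at the rational point $\delta$. So if $\theta\tau$ is within a sufficiently small $\varepsilon$ of an integer, then $\psi(\delta+\tau)-\psi(\delta)$ equals that integer. Take $\varepsilon$ also smaller than the reciprocal of the number of pieces. The positive multiples $\tau$ of $Q$ that meet these finitely many conditions have bounded spacings, because rotations of a torus are uniformly recurrent.

For each such $\tau$, the integer $\Phi(\delta+\tau)-\Phi(\delta)$ differs from $\tau$ by less than 1, and so equals $\tau$. Since $D$ has arbitrarily long runs, $\delta+\tau\in D$ for one such $\tau$. Then

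$$\Phi(\delta)=\Phi(\delta+\tau)-\tau\ge\delta+\tfrac12. \qquad\square$$

## 5. The Number of Value Sets

Let $\mathcal N(F)$ be the number of numerical semigroups with Frobenius number $F$. We use two results of J. Backelin [1].

(B1) $\mathcal N(F)/2^{\lfloor(F-1)/2\rfloor}$ has a finite limit along the odd $F$, and a finite limit along the even $F$.

(B2) For every $\varepsilon>0$ there is $K$ such that, for every $F$, fewer than $\varepsilon2^{F/2}$ of these semigroups have $|m-F/2|>K$.

**Theorem 5.1.** The number of value sets with Frobenius number $F$ is $(1+o(1))2^{\lfloor(F-1)/2\rfloor}$ as $F\to\infty$. All but a fraction $o(1)$ of them have $F<2m$.

Proof: The case $F=2m$ is impossible. By Corollary 2.2 and (B2), it suffices to fix $j\ge1$ and show that only $o(2^{F/2})$ value sets have $F=2m+j$. Put $\delta_0=j/2$, and let $\Gamma$ be the set of positive numbers congruent to $\delta_0$ modulo 1.

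Let $S$ be such a value set, and take an integral solution of $I(S,F)$. Increase $w_2$ until $\sum(u-1)w_u=F-1$, and list each $u$ exactly $w_u$ times. Direct substitution gives

$$b_u(F/2+x)=\frac{u-1}2+\psi_u(x),\qquad \psi_u(x)=\begin{cases}\lceil ux/F-\frac12\rceil&\text{if $u$ is odd},\\[2pt] \lceil ux/F\rceil-\frac12&\text{if $u$ is even}.\end{cases}$$

Let $\Phi_F$ be the sum of the $\psi_u$ over the list. The constraint of $I(S,F)$ for $a=F/2+x$ reads $\Phi_F(x)\ge x+\frac12$. We apply this to $a=m$, using $\psi_u(-x)\le-\psi_u(x)$, and also to the elements of $S$ between $F/2$ and $F$. We obtain

$$\Phi_F(\delta_0)\le\delta_0-\tfrac12,\qquad \Phi_F(\delta)\ge\delta+\tfrac12\quad(\delta\in D_S), \tag{5.1}$$

where $D_S=\{\delta\in\Gamma\mid\delta<F/2,\ F/2+\delta\in S\}$.

Call a subset of $\Gamma\cap(0,F/2)$ *$F$-admissible* if it satisfies (5.1), in place of $D_S$, for some list of integers $u\ge2$ with $\sum(u-1)=F-1$. At most $2^j$ semigroups with the given $F$ and $m$ have the same $D_S$. So it suffices to show that a uniformly random subset is $F$-admissible with probability $o(1)$. A random $D\subseteq\Gamma$ is almost surely typical. It is therefore enough to prove that, for typical $D$, the set $D\cap(0,F/2)$ is $F$-admissible for only finitely many $F\equiv j\pmod 2$.

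Suppose that it is admissible for infinitely many such $F$, and choose a list for each. Every even $u$ contributes at least $\frac12$ to $\Phi_F(\delta_0)$, and every odd $u$ contributes at least 0. So there are at most $j-1$ even entries, and we may assume that their number is constant.

Arrange the rates $u/F$ of the odd entries in decreasing order, and continue the sequence with zeros. Since $u\le\frac32(u-1)$ for $u\ge3$, the $h$-th rate is at most $3/(2h)$. Hence only the first $3x$ odd entries can contribute to $\Phi_F(x)$ for $x>0$.

Pass to a diagonal subsequence on which every rate converges, and is eventually either always above its limit or always at most its limit. Each summand then converges, at every $x>0$, to a staircase of the corresponding type. Any $k$ entries have total rate at most $(F-1+k)/F$, so the limiting rates have sum at most 1. Thus $\Phi_F$ converges pointwise to a staircase sum $\Phi$.

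By (5.1), $\Phi(\delta)\ge\delta+\frac12$ on $D$, while $\Phi(\delta_0)\le\delta_0-\frac12$. This contradicts Lemma 4.1. □

Put $m=\lfloor(F-1)/2\rfloor$. For large $F$ and any set $X$ of integers in $(F-m,F)$ other than $2m$, the set $\{0,m,2m\}\cup X\cup\{F+1,F+2,\dots\}$ is a numerical semigroup with $F>2m$. There are $2^{m-2}$ choices of $X$, so both limits in (B1) are at least $5/4$. From Theorem 5.1 we have:

**Corollary 5.2.** Along each parity of $F$, the proportion of numerical semigroups that are value sets converges to a limit in $(0,4/5]$. □

Finally, we show that lower balancing rates remove almost all of this restriction.

**Theorem 5.3.** The number of value sets of two-sided networks with Frobenius number $F$ is $(1-o(1))\mathcal N(F)$ as $F\to\infty$.

Proof: Gaps $g<2m$ were dealt with in Section 2, and $\mathcal N(F)\ge2^{F/2-1}$. By (B2) and Theorem 3.3, it therefore suffices to prove the following for each fixed $K$: if a gap $g$ is sufficiently large and $m\ge g/2-K$, then $I(S,g)$ has a real solution.

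Suppose not. Lemma 3.2 gives a sequence of pairs $(S,g)$ with $g\to\infty$, each with a solution $y$ of (3.3). Put $\eta_n=y_a$ for $n=2a-g$, and $\eta_n=0$ for all other integers $n$. Then $\eta_n=0$ for $n<-2K$. Since $g$ is not the sum of two elements of $S$,

$$\eta_n\eta_{-n}=0\quad\text{for all }n. \tag{5.2}$$

Let $Y=\sum\eta_n$. Taking $u=-1$ in (3.3) gives $Y\ge2$, and the equation in (3.3) gives $\sum n\eta_n=(2-Y)g$. Hence

$$0\le(Y-2)g\le2KY,\qquad \sum_{n>0}n\eta_n\le2KY.$$

So $Y\to2$, and a subsequence of the $\eta$ converges in $\ell^1$ to some $\eta^*$. The limit has total mass 2 and satisfies (5.2).

Let $\omega$ be irrational, and take $u=2\lfloor\omega g\rfloor$ in (3.3). Modulo 1 we have $ua/g\equiv\lfloor\omega g\rfloor n/g$, which tends to $\omega n$. Thus $\sum\eta^*_n\{\omega n\}\ge1$, where $\{\cdot\}$ is the fractional part. The same inequality for $-\omega$ shows that equality holds. Therefore

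$$\sum_{n\ge1}(\eta^*_n-\eta^*_{-n})\left(\{\omega n\}-\tfrac12\right)=0\quad\text{for all irrational }\omega. \tag{5.3}$$

By (5.2) there is a least $n_0\ge1$ with $\eta^*_{n_0}\ne\eta^*_{-n_0}$. Multiply (5.3) by $\sin2\pi n_0\omega$ and integrate over $(0,1)$. The terms with $n>n_0$ integrate to zero, and the term with $n=n_0$ does not. This is a contradiction. □

## References

[1] Backelin, J.: On the number of semigroups of natural numbers. *Mathematica Scandinavica*, Vol. 66 (1990), 197-215.

[2] Baja, Zs. and László, T.: Flat semigroups and weighted homogeneous surface singularities. arXiv:2302.14675, 2023.

[3] Baja, Zs., László, T. and Nagy, Zs.: Representability of systems of proportionally modular numerical semigroups. arXiv:2607.13619, 2026.

[4] Cui, W.: A network simplex method for the maximum balanced flow problem. *Journal of the Operations Research Society of Japan*, Vol. 31 (1988).

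[5] Davenport, H.: On some infinite series involving arithmetical functions. *Quarterly Journal of Mathematics*, Vol. 8 (1937), 8-13.

[6] Delgado, M., García-Sánchez, P. A., Rosales, J. C. and Urbano-Blanco, J. M.: Systems of proportionally modular Diophantine inequalities. *Semigroup Forum*, Vol. 76 (2008), 469-488.

[7] Ford, L. R., Jr. and Fulkerson, D. R.: *Flows in Networks*. Princeton University Press, Princeton, N.J., 1962.

[8] Landau, E.: Sur les conditions de divisibilité d'un produit de factorielles par un autre. *Nouvelles Annales de Mathématiques* (3), Vol. 19 (1900), 344-362.

[9] László, T. and Némethi, A.: On the geometry of strongly flat semigroups and their generalizations. arXiv:1809.06328, 2018.

[10] Minoux, M.: Flots équilibrés et flots avec sécurité. *E.D.F.-Bulletin de la Direction des Études et Recherches, Série C*, Vol. 1 (1976), 5-16.

[11] Rosales, J. C., García-Sánchez, P. A., García-García, J. I. and Urbano-Blanco, J. M.: Proportionally modular Diophantine inequalities. *Journal of Number Theory*, Vol. 103 (2003), 281-294.

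[12] Soundararajan, K.: Integral factorial ratios. *Duke Mathematical Journal*, Vol. 171 (2022), 633-672.

[13] Zimmermann, U.: On the complexity of the dual method for maximum balanced flows. *Discrete Applied Mathematics*, Vol. 50 (1994), 77-88.
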